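\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\E}{{\mathbb{E}}}
\newcommand{\PP}{{\mathbb{P}}}
\newcommand{\QQ}{{\mathbb{Q}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\A}{{\mathcal A}}

\title{\Large \bf Optimal contracts under adverse selection, moral hazard and
competition: an exact solution for quadratic effort cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the screening problem in the Holmstr\"om--Milgrom model when a CARA agent privately knows her productivity, effort is real-valued with quadratic cost, and pay may be any function of the output path. For two types and arbitrary type-dependent reservation utilities, the principal's value is expressed through Gaussian integrals involving the Lambert function. If the more productive type is tempted to imitate, there is a unique optimal menu, which we give explicitly. Apart from one knife-edge case, the distorted contract is not a function of terminal output. If the less productive type is tempted to imitate, as under strong competition, no optimal menu exists. The value is then approached by truncated quota contracts or, when risk aversion is high, equals the value with observable types. For a continuum of types with a common reservation utility, we find the optimal menu under an explicit condition on the hazard rate and risk aversion.
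\end{abstract}

\section{Introduction}

This paper determines what a principal should pay an agent whose effort she cannot see, whose productivity she does not know, and whose outside option depends on that productivity. The last feature arises whenever several principals compete for agents, see e.g.\ \citet{Jullien2000} and \citet{Benabou2016}. Applied work on such problems usually confines itself to linear contracts. We optimise over all functions of the output path.

The usual justification for linearity is due to \citet{Holmstrom1987}. If an agent with exponential utility controls the drift of a Brownian motion, a linear function of terminal output is optimal. \citet{Sung2005} obtains menus of linear contracts in a related model with {\em adverse selection}, and \citet{Packham2018} states that linear menus are optimal with two types and type-dependent reservation utilities. Other work on screening in continuous time characterises the optimum implicitly. \citet{Cvitanic2007} arrive at a problem in the calculus of variations. \citet{Cvitanic2013} use the continuation values of the truthful agent and of an imitator as state variables. For risk-neutral agents, \citet{Alvarez2026} develop this approach into a stochastic target problem, with a characterisation by viscosity solutions and a numerical treatment. We are not aware of an explicit solution over all path-dependent contracts in the model of \citet{Packham2018}, other than the linear one proposed there.

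We give the solution for real-valued effort with quadratic cost. Write $\theta_H>\theta_L$ for the productivities, $\sigma$ for the volatility and $\rho$ for the risk aversion. According to the gap between the two reservation utilities, there are three regimes (Theorem~\ref{thm:menu}).
\begin{enumerate}[(i)]
\item If the gap is small, there is a unique optimal menu. The $L$-type's bonus rate is a bounded martingale, given by an explicit function of a performance index. Unexpectedly high output raises the rate if $\theta_H^2-\theta_L^2<\rho\sigma^2$ and lowers it if $\theta_H^2-\theta_L^2>\rho\sigma^2$. Only in the case of equality is her pay a function of terminal output, and it is then linear.
\item If the gap is intermediate, the linear contracts for observable types are incentive compatible, hence optimal.
\item If the gap is large, we compute the value and show that it is not attained. For $\theta_L^2>\rho\sigma^2$, it is approached by contracts that in the limit make the $H$-type meet a {\em quota\/} with certainty. For $\theta_L^2\le\rho\sigma^2$, screening can be made arbitrarily cheap.
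\end{enumerate}
For a continuum of types with a common reservation utility, the same construction yields the optimal menu under an explicit condition on the hazard rate and risk aversion (Theorem~\ref{thm:cont}). All incentive constraints are verified, including the non-local ones.

In particular, Proposition 2 of \citet{Packham2018} does not hold as stated. An imitator generates a different law of output than the agent for whom a contract is meant, and she can influence any bonus rate that responds to output. The computation of her rent in that paper omits these effects.

Our proofs rest on an exact formula for the imitator's rent, which reduces screening to the control of a single diffusion. We linearise the Bellman equation by the transformation underlying the geometric Bass martingales of \citet{Backhoff2024}. There the terminal law is prescribed. Here it is determined by the incentive constraint and is found in closed form. The same Bellman operator, with other boundary conditions, occurs under limited liability in \citet{Bovo2026}. The construction of cheap screening contracts follows an idea of \citet{Mirrlees1999}. The arguments below use only standard stochastic calculus.

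\section{The model}

A risk-neutral principal hires an agent with utility $U(x)=1-\e^{-\rho x}$, $\rho>0$, for the period $[0,1]$. Effort $\mu_t\in\R$ costs $\mu_t^2/2$ per unit of time, and output moves by $\theta\mu_t\,\dd t+\sigma\,\dd W_t$. Only the agent knows $\theta>0$. We measure output and money in units of $\sigma$, put $\kappa=\theta^2/\sigma$, and from now on write $\rho$ for the rescaled risk aversion $\rho\sigma$. Output then has unit volatility, and a drift $a$ costs an agent of {\em type\/} $\kappa$ the amount $a^2/(2\kappa)$.

Formally, the output $X$ is the coordinate process on Wiener space, with Wiener measure $\PP^0$ and the augmented natural filtration $(\mathcal F_t)$. A {\em drift\/} is a bounded, real-valued, progressively measurable process $a$. No common bound is imposed. The drift $a$ induces the law $\PP^a$ with density $\mathcal E(\int a\,\dd X)_1$, where $\mathcal E$ is the stochastic exponential. Under $\PP^a$, the process $W^a=X-\int_0^\cdot a_t\,\dd t$ is a Brownian motion.

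A {\em contract\/} is any real-valued $\mathcal F_1$-measurable random variable $\xi$. Thus pay may depend on the whole output path, but not on an external lottery. The certainty equivalents of type $\kappa$ are
\begin{equation*}
C_\kappa(\xi,a)=-\frac1\rho\ln\E^a\exp\Big(-\rho\Big(\xi-\int_0^1\frac{a_t^2}{2\kappa}\,\dd t\Big)\Big),
\qquad C_\kappa(\xi)=\sup_a C_\kappa(\xi,a).
\end{equation*}

\section{The principal's problem}

There are two types $\kappa_H>\kappa_L>0$, with probabilities $\alpha\in(0,1)$ and $1-\alpha$. Their outside options have certainty equivalents $w_H,w_L\in\R$. As in \citet{Packham2018}, both types are to be employed.

\begin{problem}\label{problem}
Maximise
\begin{equation*}
\alpha\,\E^{a^H}[X_1-\xi_H]+(1-\alpha)\,\E^{a^L}[X_1-\xi_L]
\end{equation*}
over contracts $\xi_H,\xi_L$ and drifts $a^H,a^L$ such that, for $i,j\in\{H,L\}$,
\begin{enumerate}[(1)]
\item $C_{\kappa_i}(\xi_i,a^i)=C_{\kappa_i}(\xi_i)$,
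\item $C_{\kappa_i}(\xi_i)\ge C_{\kappa_i}(\xi_j)$, \hfill {\em (ICC)}
\item $C_{\kappa_i}(\xi_i)\ge w_i$. \hfill {\em (PC)}
\end{enumerate}
\end{problem}

By (1), the recommended drift is optimal for the agent. By (2), she cannot gain from taking the other contract, whatever drift she combines it with. By (3), she accepts the job. The expectations in the objective are finite by Proposition~\ref{prop:drift} below.

\section{The agent's drift and the imitator's rent}

The first result is the representation of \citet{Holmstrom1987} and \citet{Schaettler1993}. We include a proof because we have placed no integrability condition on contracts.

\begin{proposition}\label{prop:drift}
The drift $a=\kappa Z$ is optimal for type $\kappa$ under $\xi$, with certainty equivalent $y\in\R$, if and only if
\begin{equation}\label{eq:contract}
\xi=y+\int_0^1Z_t\,\dd X_t-\frac{\kappa-\rho}{2}\int_0^1Z_t^2\,\dd t.
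\end{equation}
In this case
\begin{equation}\label{eq:profit}
\E^a[X_1-\xi]=\frac{\kappa\beta}{2}-y-(\kappa+\rho)\LL(Z),
\qquad \beta=\frac{\kappa}{\kappa+\rho},\quad
\LL(Z)=\frac12\,\E^a\!\int_0^1(Z_t-\beta)^2\,\dd t.
\end{equation}
\end{proposition}

\begin{proof}
Let $C_\kappa(\xi,a)=y$ be finite. Martingale representation under $\PP^a$ gives a process $\zeta$ with $\int_0^1\zeta^2\,\dd t<\infty$ and
\begin{equation*}
\xi=y+\int_0^1\zeta\,\dd W^a+\int_0^1\Big(\frac\rho2\zeta^2+\frac{a^2}{2\kappa}\Big)\dd t .
\end{equation*}
For any drift $\tilde a$, this implies
\begin{equation}\label{eq:deviation}
\e^{-\rho(\xi-y-\int_0^1\tilde a^2/(2\kappa)\,\dd t)}
=\mathcal E\Big(-\rho\int\zeta\,\dd W^{\tilde a}\Big)_1
\exp\Big(\frac{\rho}{2\kappa}\int_0^1\big[(\tilde a-\kappa\zeta)^2-(a-\kappa\zeta)^2\big]\dd t\Big).
\end{equation}
Take $\tilde a=\kappa\zeta$ where $|\zeta|\le j$, and $\tilde a=a$ elsewhere. The stochastic exponential has mean at most one. So $\tilde a$ is strictly better than $a$ for large $j$, unless $a=\kappa\zeta$ almost everywhere. This proves that \eqref{eq:contract} is necessary.

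Conversely, \eqref{eq:contract} gives \eqref{eq:deviation} with $\zeta=Z$ bounded. The stochastic exponential then has mean one, so $a=\kappa Z$ is optimal and yields $y$. Finally, $\E^a[X_1-\xi]=\E^a\int_0^1(\kappa Z-\frac{\kappa+\rho}2Z^2)\,\dd t-y$, which is \eqref{eq:profit}.
\end{proof}

We call the bounded process $Z$ the {\em bonus rate}. The constant rate $\beta$ is optimal when the type is observable, and $\LL$ measures the loss from departing from it. Once $Z$ is given, $\PP$, $\E$ and $W$ refer to the drift $\kappa Z$.

Now let an agent of type $\kappa'$ take the contract \eqref{eq:contract}. Put
\begin{equation}\label{eq:parameters}
\Delta=\kappa'-\kappa,\qquad \gamma=\kappa'-\rho,\qquad b=\Delta-\rho,\qquad p=\gamma\Delta,
\end{equation}
and define
\begin{equation*}
M_t=\exp\Big(b\int_0^tZ\,\dd W+\frac{p-b^2}{2}\int_0^tZ^2\,\dd s\Big),
\qquad G(Z)=\frac12\,\E\int_0^1M_tZ_t^2\,\dd t .
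\end{equation*}
Since $\dd M=M(bZ\,\dd W+\frac p2Z^2\,\dd t)$, we have $\E M_1=1+pG(Z)$.

\begin{proposition}\label{prop:rent}
The imitator's rent $R(Z)=C_{\kappa'}(\xi)-y$ is
\begin{equation}\label{eq:rent}
R(Z)=\frac1\gamma\ln\E^0\e^{\gamma(\xi-y)}=\frac1\gamma\ln\big(1+\gamma\Delta G(Z)\big).
\end{equation}
For $\gamma=0$ this is to be read as $R(Z)=\E^0\xi-y=\Delta G(Z)$.
\end{proposition}

\begin{proof}
The contract has all exponential moments. Let $Y_t=\gamma^{-1}\ln\E^0[\e^{\gamma\xi}|\mathcal F_t]$, or $Y_t=\E^0[\xi|\mathcal F_t]$ if $\gamma=0$. Then $\dd Y=\zeta\,\dd X-\frac\gamma2\zeta^2\,\dd t$ for some $\zeta$. By the inequalities of Jensen and Doob, $\sup_t|Y_t|$ has all exponential moments. For a drift $a$, the computation in \eqref{eq:deviation} shows that $\exp(-\rho(Y_t-\int_0^ta^2/(2\kappa')\,\dd s))$ is a local $\PP^a$-submartingale. It is dominated by an integrable variable, so $C_{\kappa'}(\xi,a)\le Y_0$.

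For the reverse inequality, write
\begin{equation*}
\e^{-\rho C_{\kappa'}(\xi,a)}=\E^0\exp\Big(\int_0^1a\,\dd X-\frac{\gamma}{2\kappa'}\int_0^1a^2\,\dd t-\rho\xi\Big).
\end{equation*}
Let $\tau_j$ be the first time at which $\int_0^t\zeta^2\,\dd s=j$, capped at $1$, and take $a=\kappa'\zeta\mathbf 1_{\{t\le\tau_j,\,|\zeta|\le i\}}$. For fixed $j$ the integrands are bounded in $L^2$. As $i\to\infty$, the expectation therefore tends to $\E^0\exp(\kappa'(Y_{\tau_j}-Y_0)-\rho\xi)$. By dominated convergence, this tends to $\e^{-\kappa'Y_0}\E^0\e^{\gamma\xi}=\e^{-\rho Y_0}$ as $j\to\infty$. Hence $C_{\kappa'}(\xi)=Y_0$.

Next, $\xi-y=\int_0^1Z\,\dd W+\frac{\kappa+\rho}{2}\int_0^1Z^2\,\dd t$ and $\dd\PP^0/\dd\PP=\mathcal E(-\kappa\int Z\,\dd W)_1$. Because $\gamma-\kappa=b$ and $\gamma(\kappa+\rho)-\kappa^2=p-b^2$, we obtain $\e^{\gamma(\xi-y)}\,\dd\PP^0/\dd\PP=M_1$. This proves \eqref{eq:rent} for $\gamma\ne0$. If $\gamma=0$, then $M_1=\dd\PP^0/\dd\PP$ and $\rho-\kappa=\Delta$, so \eqref{eq:contract} gives $\E^0\xi-y=\Delta G(Z)$.
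\end{proof}

Thus $R$ is a strictly increasing function of $\Delta G$. A constant rate $c$ leaves the rent $\Delta c^2/2$.

\section{The cost of preventing imitation}\label{sec:cost}

Fix $\kappa$ and $\kappa'$. The least loss at which the imitator's rent can be held to $d$ is
\begin{equation*}
\ell(d)=\inf\{\LL(Z):R(Z)\le d\}.
\end{equation*}
We find it by minimising $\LL+nG$, where the multiplier $n$ has the sign of $\Delta$. The two main cases are
\begin{equation*}
\text{(A)}\quad \Delta\ge0,\ \Delta\ne\rho,\qquad\qquad\text{(B)}\quad\Delta<0<\gamma .
\end{equation*}
The value $\Delta=0$, with a positive multiplier, is included for use in Section~\ref{sec:cont}. In both cases $b\ne0$, and we set
\begin{equation*}
k=\frac pb-b=\kappa+\frac{\rho\gamma}{b}.
\end{equation*}
In case (B) we have $b<0$, $p<0$ and $k>|b|$, and we also set
\begin{equation*}
\lambda=\frac{p}{p-b^2}\in(0,1),\qquad u_*=\frac{\ln\lambda-\lambda}{b\beta},\qquad s_*=\frac{\ln\lambda}{b}.
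\end{equation*}

Let $\omega$ be the Lambert function, that is, the inverse of $v\mapsto v\e^v$ on $(-1,\infty)$. With the upper sign in case (A) and the lower sign in case (B), define
\begin{equation}\label{eq:f}
\nu(u)=\omega\big(\pm\e^{b\beta u}\big),\qquad f(u)=\beta u-\frac{\nu(u)}{b}.
\end{equation}
In case (B) this applies for $u\ge u_*$ only, and $f(u)=-\infty$ for $u<u_*$. In that case $\nu(u_*)=-\lambda$, $f(u_*)=s_*$ and $f(u)\le\beta u$. Wherever $f$ is finite,
\begin{equation}\label{eq:fprime}
\nu=\pm\e^{bf},\qquad f'=\frac{\beta}{1+\nu}.
\end{equation}
With $\varphi_\tau$ the centred normal density of variance $\tau$, let
\begin{equation}\label{eq:F}
\Lambda_c(t,x)=\frac1c\ln\int\e^{cf(u)}\varphi_{1-t}(u-x)\,\dd u,\qquad F=\Lambda_k,
\end{equation}
where $\Lambda_0$ is the Gaussian average of $f$ itself and $\Lambda_c(1,\cdot)=f$. Write $\langle\cdot\rangle_{t,x}$ for the mean under the probability density proportional to $\e^{kf(u)}\varphi_{1-t}(u-x)$.

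The candidate bonus rates are indexed by $x\in\R$. They are defined from output through a {\em performance index\/} $B$:
\begin{equation}\label{eq:index}
\dd B_t=\dd X_t+\frac{\rho\gamma}{b}F_x(t,B_t)\,\dd t,\quad B_0=x,\qquad Z^x_t=F_x(t,B_t).
\end{equation}
The associated multiplier, rent and loss will turn out to be $n(x)$, $r(x)$ and $q(x)$, where
\begin{equation}\label{eq:formulas}
\begin{aligned}
n(x)&=\pm\e^{bF(0,x)}, &\qquad r(x)&=\frac\Delta b\big(\Lambda_{k+b}(0,x)-\Lambda_k(0,x)\big),\\
m(x)&=\langle\nu\rangle_{0,x}, & q(x)&=\frac{\beta^2}{2}+\frac{\beta x-F(0,x)-m(x)/b}{k}.
\end{aligned}
\end{equation}
If $k=0$, put $q=(\langle\nu^2\rangle_{0,x}-m^2)/(2b^2)$ instead. From \eqref{eq:fprime} and $k+b=p/b$ we get
\begin{equation}\label{eq:mn}
m=n\,\e^{\gamma r}.
\end{equation}
Finally, let $g=(m-n)/(pn)$ if $p\neq0$, and $g=(\Lambda_k-\Lambda_0)(0,\cdot)/k$ if $p=0$. Then $r$ is related to $g$ as $R$ is to $G$ in \eqref{eq:rent}.

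Some facts are common to both cases. For $t<1$, the function $F$ is smooth, $F_x>0$, and $F(t,\cdot)$ maps $\R$ onto $\R$. The heat equation gives
\begin{equation}\label{eq:pde}
F_t+\tfrac12F_{xx}+\tfrac k2F_x^2=0.
\end{equation}
Let $\chi(t,\cdot)$ be the inverse of $F(t,\cdot)$, and put $z(t,s)=F_x(t,\chi(t,s))$. For any bonus rate $Z$, define the state
\begin{equation*}
S_t=F(0,x)+\int_0^tZ\,\dd W+\frac k2\int_0^tZ^2\,\dd s,\qquad\text{so that}\quad n(x)M_t=\pm\e^{bS_t}.
\end{equation*}
Its generator is $\frac12Z^2\A$, where $\A=\partial_{ss}+k\partial_s$. Equation \eqref{eq:index} can be written as $\dd B=\dd W+kZ^x\,\dd t$. By \eqref{eq:pde} and It\^o's formula, a solution satisfies $S_t=F(t,B_t)$ and hence $Z^x_t=z(t,S_t)$. Conversely, if $Z_t=z(t,S_t)$ almost everywhere, then $B_t=\chi(t,S_t)$ solves \eqref{eq:index} on $[0,1)$.

\begin{proposition}\label{prop:A}
In case (A), equation \eqref{eq:index} has a unique solution, and $0<Z^x<\beta$. Moreover,
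\begin{equation}\label{eq:martingale}
\dd Z^x_t=F_{xx}(t,B_t)\,\dd W_t,\qquad Z^x_1=\frac{\beta}{1+\nu(B_1)},\qquad\E\,\nu(B_1)=m(x),
\end{equation}
where $F_{xx}$ is bounded and has the strict sign of $-b$. We have $\LL(Z^x)=q(x)$ and $G(Z^x)=g(x)$, and $Z^x$ is the unique minimiser of $\LL+n(x)G$.
\end{proposition}

\begin{proof}
By \eqref{eq:fprime}, $0<f'<\beta$ and $f''=-bf'^2(1-f'/\beta)$. Hence all derivatives of $f$ are bounded, $F$ and $z$ are smooth up to $t=1$, and
\begin{equation}\label{eq:Fxx}
F_x=\langle f'\rangle,\qquad F_{xx}=\langle f''\rangle+k\big(\langle f'^2\rangle-\langle f'\rangle^2\big).
\end{equation}
So $0<F_x<\beta$ and $F_x$ is Lipschitz in $x$, which gives a unique solution of \eqref{eq:index}. For $t<1$, $(1-t)F_{xx}$ is also the covariance of $f'(u)$ and $u$ under $\langle\cdot\rangle_{t,x}$. It therefore has the sign of $f''$, which is that of $-b$. Differentiating \eqref{eq:pde} in $x$ yields $\dd Z^x=F_{xx}\,\dd W$.

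By Girsanov's theorem and \eqref{eq:pde}, the law of $B$ has density $\e^{k(f(B_1)-F(0,x))}$ with respect to Wiener measure started at $x$. Thus $B_1$ has the law $\langle\cdot\rangle_{0,x}$. This completes \eqref{eq:martingale} and gives $\E M_1=m/n$, so that $G(Z^x)=g$ if $p\ne0$. If $p=0$, then $k=-b$, and $B$ is a Brownian motion under the measure $M_1\cdot\PP$. Taking expectations of $\dd S=Z^x\dd B-\frac k2(Z^x)^2\dd t$ under that measure gives $G(Z^x)=g$ again. For $k\ne0$, the identity $\LL(Z^x)=q$ follows from
\begin{equation}\label{eq:moments}
\frac k2\,\E\int_0^1(Z^x)^2\,\dd t=\E f(B_1)-F(0,x),\qquad k\,\E\int_0^1Z^x\,\dd t=\E B_1-x.
\end{equation}
For $k=0$, it follows from It\^o's isometry, as $\int_0^1(Z^x-\beta)\,\dd W=(m-\nu(B_1))/b$.

To prove optimality, differentiate \eqref{eq:pde} in $x$ and substitute $F_x=z(t,F)$. This gives $z_t+\frac12z^2\A z=0$, that is, $\A z=2(1/z)_t$. Define the bounded function
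\begin{equation}\label{eq:v}
v(t,s)=\frac\beta2\int_t^1\big(\beta-z(\tau,s)\big)\,\dd\tau .
\end{equation}
Since $z(1,s)=\beta/(1+\e^{bs})$,
\begin{equation}\label{eq:Av}
v_t=-\frac\beta2(\beta-z),\qquad \A v=\frac\beta z-1-\e^{bs}.
\end{equation}
For every real $Z$ it follows that
\begin{equation*}
v_t+\tfrac12Z^2\A v+\tfrac12(Z-\beta)^2+\tfrac12\e^{bs}Z^2=\frac{\beta}{2z}(Z-z)^2.
\end{equation*}
Apply It\^o's formula to $v(t,S_t)$ and localise. Bounded and monotone convergence give, for every bonus rate,
\begin{equation}\label{eq:gapA}
\LL(Z)+n(x)G(Z)=v(0,S_0)+\E\int_0^1\frac{\beta\,(Z_t-z(t,S_t))^2}{2z(t,S_t)}\,\dd t .
\end{equation}
The last term vanishes exactly when $Z=Z^x$.
\end{proof}

In case (B), $F_x$ is unbounded. We solve \eqref{eq:index} up to the time $\tau_j=\inf\{t:|B_t-x|\ge j\}\wedge(1-1/j)$ and use the bounded rates
\begin{equation}\label{eq:truncation}
Z^{x,j}_t=F_x(t,B_t)\mathbf 1_{\{t<\tau_j\}}.
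\end{equation}

\begin{proposition}\label{prop:B}
In case (B), $\LL(Z^{x,j})\to q(x)$ and $G(Z^{x,j})\to g(x)$ as $j\to\infty$. Every bonus rate $Z$ satisfies the strict inequality
\begin{equation*}
\LL(Z)+n(x)G(Z)>q(x)+n(x)g(x).
\end{equation*}
\end{proposition}

The proof shows that the index, stopped at $\tau_j$, has the law of a stopped process which finishes above $u_*$ with probability one. In this sense the limiting contract enforces the quota $u_*$.

\begin{proof}
{\em The limit.} Let $h=\e^{kF}$, which solves the backward heat equation. Let $\hat\PP$ have density $h(1,B_1)/h(0,x)$ with respect to the law of a Brownian motion $B$ started at $x$. Under $\hat\PP$ we have $\dd B=\dd W+k\hat Z\,\dd t$ on $[0,1)$, where $\hat Z_t=F_x(t,B_t)$ and $W$ is a Brownian motion. By local uniqueness, $B$ stopped at $\tau_j$ has the same law as the stopped index under the rate $Z^{x,j}$. Also $B_1>u_*$ almost surely, so $\hat S_t=F(t,B_t)\to f(B_1)$ as $t\to1$.

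From $f(u)\le\beta u$ we get $F(t,u)\le\beta u+k\beta^2/2$. Hence
\begin{equation*}
\frac k2\,\hat\E\int_0^{\tau_j}\hat Z^2\,\dd t=\hat\E\hat S_{\tau_j}-S_0\le\beta\,\hat\E\sup_t|B_t|+\frac{k\beta^2}2-S_0<\infty .
\end{equation*}
So $\hat Z$ is square integrable and satisfies \eqref{eq:moments}. By dominated convergence,
\begin{equation*}
\LL(Z^{x,j})\to\frac12\,\hat\E\int_0^1(\hat Z-\beta)^2\,\dd t=q.
\end{equation*}
Let $\hat M=\e^{b(\hat S-S_0)}$. Its power $\hat M^{k/|b|}=\e^{-k(\hat S-S_0)}$ is a positive local martingale, and $k/|b|>1$. The variables $\hat M_{\tau_j}$ are therefore uniformly integrable, and $1+pG(Z^{x,j})=\hat\E\hat M_{\tau_j}\to m/n$.

\smallskip
{\em The value function.} Let $\Phi(s)=s/k-\e^{bs}/p$. Then
\begin{equation*}
\A\Phi=1-\e^{bs},\qquad\Phi'(s)=\frac1k\Big(1-\frac{\e^{bs}}{\lambda}\Big),
\end{equation*}
so $\Phi$ is minimal at $s_*$. Put $\bar h(t,u)=\int_{-\infty}^uh(t,u')\,\dd u'$, which also solves the backward heat equation. For $u\ge u_*$ we have $\beta\bar h(1,u)=\e^{kf(u)}\Phi'(f(u))$, because both sides vanish at $u_*$ and have the same derivative by \eqref{eq:fprime}. Convolving with the normal density gives, for $t<1$,
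\begin{equation}\label{eq:ratio}
\frac{\beta\bar h}{h}=\langle\Phi'(f)\rangle=\frac1k\Big(1+\frac{\langle\nu\rangle}{\lambda}\Big)\in\Big[0,\frac1k\Big].
\end{equation}
Define
\begin{equation*}
V(t,s)=\frac1{k^2}+\frac\beta k\max_{u\in\R}\big\{u-\e^{-ks}\bar h(t,u)\big\}.
\end{equation*}
The maximand is jointly continuous, concave in $u$, and tends to $-\infty$ as $|u|\to\infty$. Hence $V$ is continuous on $[0,1]\times\R$. For $t<1$ the maximiser is $\chi(t,s)$. The envelope theorem gives $V_s=\beta\bar h/h\in[0,1/k]$ and $V_s+kV=1/k+\beta\chi$, and therefore
\begin{equation*}
\A V=\frac\beta z,\qquad\text{as well as}\qquad V_t=\frac{\beta h_x}{2kh}=\frac{\beta z}{2}.
\end{equation*}
For $t=1$ and $s\ge s_*$, the maximiser solves $f(u)=s$, that is, $\beta u=s-\e^{bs}/b$. Substituting gives $V(1,s)=1/k^2+(\beta u-\Phi'(s))/k=\Phi(s)$. For $s<s_*$ the maximiser is $u_*$. Altogether, $V(1,s)=\Phi(s\vee s_*)\le\Phi(s)$.

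\smallskip
{\em The lower bound.} Let $Z$ be a bonus rate. By It\^o's formula,
\begin{align*}
\LL(Z)+nG(Z)&=\frac{\beta^2}{2}+\E\Phi(S_1)-\Phi(S_0)-\beta\,\E\int_0^1Z\,\dd t,\\
\E V(1,S_1)&=V(0,S_0)+\E\int_0^1\Big(\frac{\beta z}{2}+\frac{\beta Z^2}{2z}\Big)\dd t,
\end{align*}
with $z=z(t,S_t)$. For the second line, work on $[0,t]$ and let $t\uparrow1$, using that $V_s$ is bounded and the integrand is nonnegative. By \eqref{eq:ratio}, $V(0,S_0)=\beta x/k-bm/(kp)$. Since $1/p-1/(kb)=-b/(kp)$, this gives $\beta^2/2+V(0,S_0)-\Phi(S_0)=q+ng$. Consequently,
\begin{equation}\label{eq:gapB}
\LL(Z)+nG(Z)=q+ng+\E\int_0^1\frac{\beta\,(Z-z)^2}{2z}\,\dd t+\E\big[\Phi(S_1)-\Phi(S_1\vee s_*)\big].
\end{equation}
Both expectations are nonnegative.

Suppose the first one vanishes. Then $B_t=\chi(t,S_t)$ satisfies $\dd B=\dd W+kZ\,\dd t$ with bounded drift, so $B_1<u_*$ with positive probability. On that event $h(t,B_t)\to0$, and thus $S_t\to-\infty$ as $t\to1$. This is impossible for bounded $Z$.
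\end{proof}

We can now determine $\ell$. Let $\Delta\ne0$ and $r_0=\Delta\beta^2/2$. For $d\ge r_0$ we have $\ell(d)=0$, attained only by $Z=\beta$. If $\Delta>0$, then $R\ge0$, so no $d<0$ is feasible.

\begin{theorem}\label{thm:cost}
\begin{enumerate}[(a)]
\item If $0<\Delta\ne\rho$, then $r$ is a bijection from $\R$ onto $(0,r_0)$, and $\ell(r(x))=q(x)$. The unique minimiser is $Z^x$.
\item If $\Delta<0<\gamma$, then $r$ is a bijection from $\R$ onto $(-\infty,r_0)$, and $\ell(r(x))=q(x)$. The infimum is approached by rates of the form \eqref{eq:truncation} and is not attained.
\item If $\Delta=\rho$ and $0<d<r_0$, the unique minimiser is the constant rate $\sqrt{2d/\Delta}$.
\item If $\Delta<0$ and $\gamma\le0$, then $\ell=0$ on $\R$. The infimum is not attained for $d<r_0$.
\end{enumerate}
In (a) and (b),
\begin{equation}\label{eq:slope}
\ell'(r(x))=-m(x)/\Delta .
\end{equation}
As $r(x)$ decreases from $r_0$, $|m(x)|$ increases strictly and continuously from $0$, to $\infty$ in (a) and to $\lambda$ in (b). In all cases $\ell$ is convex and continuously differentiable, on $(0,\infty)$ if $\Delta>0$ and on $\R$ if $\Delta<0$.
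\end{theorem}

\begin{proof}
In (a) and (b), Propositions~\ref{prop:A} and~\ref{prop:B} give, for all $x,x'$,
\begin{equation}\label{eq:revealed}
q(x)+n(x)g(x)\le q(x')+n(x)g(x').
\end{equation}
Exchanging $x$ and $x'$ and adding shows that $\Delta g$, and hence $r$, is nonincreasing in $|n|$. In turn, $|n|$ increases from $0$ to $\infty$ with $bx$.

As $bx\to-\infty$, we have $f(x+u)-\beta x\to\beta u$. Dominated convergence gives $\Lambda_c(0,x)-\beta x\to c\beta^2/2$ for $c\in\{k,k+b\}$. The domination comes from the Lipschitz property of $f$ in (a), and from $f(u)\le\beta u$ and $c>0$ in (b). Thus $r\to r_0$, and $m\to0$ by \eqref{eq:mn}.

Now let $bx\to\infty$. In (a), $f(x+u)-f(x)\to0$, so $r\to0$ and $m\to\infty$. In (b), the law $\langle\cdot\rangle_{0,x}$ concentrates at $u_*$, so $m\to-\lambda$, and $r\to-\infty$ by \eqref{eq:mn}.

The function $r$ is real analytic, monotone and not constant. It is therefore strictly monotone, with the stated range. The laws $\langle\cdot\rangle_{0,x}$ have strictly increasing likelihood ratios in $x$, and $|\nu(u)|$ increases strictly with $bu$. Hence $|m|$ increases strictly with $bx$.

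If $R(Z)\le r(x)$, then $n(x)G(Z)\le n(x)g(x)$. By the two propositions, $\LL(Z)\ge q(x)$. Equality holds exactly for $Z=Z^x$ in (a), and never in (b). In (b), if $r(x')<r(x)$, then $Z^{x',j}$ is feasible for large $j$, so $\ell(r(x))\le q(x')$. Letting $x'\to x$ gives $\ell(r(x))=q(x)$. Finally, \eqref{eq:revealed} and \eqref{eq:mn} give $q'=-ng'=-mr'/\Delta$. Integrating and changing variables proves \eqref{eq:slope}.

In (c), $b=0$ and $\gamma=\kappa>0$, so $M_1=\exp(\frac p2\int_0^1Z^2\,\dd t)$. Jensen's inequality gives $R(Z)\ge\frac\Delta2\|Z\|^2$, with the norm of $L^2(\dd t\otimes\PP)$. Hence $R(Z)\le d$ implies $\|\beta-Z\|\ge\beta-\sqrt{2d/\Delta}$, with equality only for the stated constant. The resulting function $\ell(d)=\frac12(\beta-\sqrt{2d/\Delta})^2$ has a derivative that increases strictly from $-\infty$ to $0$.

In (d), $b<0$ and $p\ge0$, so $M$ is a submartingale. Use the rate $\beta$ up to time $1/2$. The event $A=\{M_{1/2}\ge j\}$ has positive probability. After time $1/2$, use the rate $\beta+c\mathbf 1_A$, where $c>0$ and $c^2\PP(A)=j^{-1/2}$. Then $\LL=j^{-1/2}/4$ and $G\ge j^{1/2}/4$. As $j\to\infty$, we get $\LL\to0$ and $R\to-\infty$. Zero loss requires $Z=\beta$, whose rent is $r_0$.

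Lastly, comparison with constant rates shows that $\ell(d)\to0$ as $d\uparrow r_0$. Since also $\ell'(d)\to0$, convexity and differentiability extend across $r_0$.
\end{proof}

\section{Optimal contracts}

We return to Problem~\ref{problem}. The subscript $L$ marks the objects of Section~\ref{sec:cost} for $(\kappa,\kappa')=(\kappa_L,\kappa_H)$, and $H$ marks those for $(\kappa_H,\kappa_L)$. Let
\begin{equation*}
\delta=\kappa_H-\kappa_L,\qquad D=w_H-w_L,\qquad d_L=\frac{\delta\beta_L^2}{2}<d_H=\frac{\delta\beta_H^2}{2}.
\end{equation*}
Define $\underline d\in(0,d_L)$ and $\overline d\in(d_H,\infty]$ by
\begin{equation}\label{eq:foc}
\ell_L'(\underline d)=-\frac{\alpha}{(1-\alpha)(\kappa_L+\rho)},\qquad
\ell_H'(-\overline d)=-\frac{1-\alpha}{\alpha(\kappa_H+\rho)},
\end{equation}
with $\overline d=\infty$ if the second equation has no solution. By Theorem~\ref{thm:cost}, both are well defined, and $\overline d$ is finite exactly when $\kappa_L>\rho$ and $(1-\alpha)\delta<\alpha(\kappa_H+\rho)\lambda_H$. In view of \eqref{eq:slope}, in the two main cases each equation simply prescribes the value of $m(x)$. Set
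\begin{equation*}
d^\star=\min\{\max\{D,\underline d\},\overline d\},\qquad
y_L=\max\{w_L,w_H-d^\star\},\qquad y_H=y_L+d^\star .
\end{equation*}

\begin{theorem}\label{thm:menu}
The value of Problem~\ref{problem} is
\begin{equation}\label{eq:value}
\alpha\Big(\frac{\kappa_H\beta_H}{2}-y_H-(\kappa_H+\rho)\ell_H(-d^\star)\Big)
+(1-\alpha)\Big(\frac{\kappa_L\beta_L}{2}-y_L-(\kappa_L+\rho)\ell_L(d^\star)\Big).
\end{equation}
\begin{enumerate}[(i)]
\item If $D<d_L$, there is a unique optimal menu. The $H$-type receives the linear contract with slope $\beta_H$ and certainty equivalent $y_H$. If $\delta\ne\rho$, the $L$-type's bonus rate is $Z^x$, where $r_L(x)=d^\star$, and her contract is
\begin{equation}\label{eq:optimal}
\xi_L=y_L+f_L(B_1)-F_L(0,x)+\frac{\rho}{\rho-\delta}\int_0^1\frac{\kappa_L}{2}(Z^x_t)^2\,\dd t .
\end{equation}
This contract is not a function of $X_1$. If $\delta=\rho$, her contract is linear with slope $\sqrt{2d^\star/\delta}$ and certainty equivalent $y_L$.
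\item If $d_L\le D\le d_H$, the unique optimal menu consists of the linear contracts with slopes $\beta_H,\beta_L$ and certainty equivalents $w_H,w_L$.
\item If $D>d_H$, there is no optimal menu. The value is approached by menus in which the $L$-type has the constant rate $\beta_L$. If $\kappa_L>\rho$, the $H$-type's rates can be taken of the form \eqref{eq:truncation}. If $\kappa_L\le\rho$, the value is the same as with observable types.
\end{enumerate}
\end{theorem}

The integral in \eqref{eq:optimal} is the cost of the recommended effort. So the $L$-type is paid the function \eqref{eq:f} of her final index, plus a fixed multiple of that cost.

\begin{proof}
By Proposition~\ref{prop:drift}, a menu satisfying (1) is described by two certainty equivalents and two bonus rates $Z^H,Z^L$. Let $d$ be the $H$-type's certainty equivalent minus the $L$-type's. Then {\em (ICC)\/} reads
\begin{equation*}
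R_L(Z^L)\le d,\qquad R_H(Z^H)\le-d .
\end{equation*}
In particular $d\ge0$. Given $d$, the least certainty equivalents allowed by {\em (PC)\/} are $w_H+(d-D)^+$ and $w_L+(D-d)^+$. By \eqref{eq:profit}, it remains to minimise
\begin{equation*}
\alpha(d-D)^++(1-\alpha)(D-d)^++\Gamma(d),\qquad
\Gamma(d)=(1-\alpha)(\kappa_L+\rho)\ell_L(d)+\alpha(\kappa_H+\rho)\ell_H(-d).
\end{equation*}
By Theorem~\ref{thm:cost} and \eqref{eq:foc}, we have $\Gamma'<-\alpha$ on $(0,\underline d)$, $-\alpha<\Gamma'<1-\alpha$ on $(\underline d,\overline d)$, and $\Gamma'>1-\alpha$ beyond $\overline d$. Also $\Gamma(0)\ge\Gamma(0+)$, as $\ell_L$ is nonincreasing. Hence $d^\star$ is the unique minimiser, which proves \eqref{eq:value}.

A menu is optimal exactly when it offers $y_H,y_L$ and its rates attain $\ell_H(-d^\star)$ and $\ell_L(d^\star)$. The three ranges of $D$ correspond to $d^\star<d_L$, $d^\star\in[d_L,d_H]$ and $d^\star>d_H$. The assertions on existence, uniqueness and approximation now follow from Theorem~\ref{thm:cost}. If $\kappa_L\le\rho$ in (iii), then $d^\star=D$ and both losses vanish.

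Consider (i) with $\delta\ne\rho$, and drop the subscript $L$. By \eqref{eq:contract},
\begin{equation*}
\xi-y=S_1-S_0+\frac{\kappa+\rho-k}{2}\int_0^1(Z^x)^2\,\dd t .
\end{equation*}
Since $S_1=f(B_1)$ and $\kappa+\rho-k=-\rho\kappa/b$, this is \eqref{eq:optimal}.

Suppose that $\xi$ were a function of $X_1$. Let $c=\kappa-\rho$. The process $y+\int_0^tZ^x\,\dd X-\frac c2\int_0^t(Z^x)^2\,\dd s$ equals $c^{-1}\ln\E^0[\e^{c\xi}|\mathcal F_t]$, or $\E^0[\xi|\mathcal F_t]$ if $c=0$. It would then have the form $u(t,X_t)$, where $u$ is smooth for $t<1$ and $u_t+\frac12u_{xx}+\frac c2u_x^2=0$. Hence $Z^x_t=u_x(t,X_t)$ and $\dd Z^x=u_{xx}(\dd W+\rho Z^x\,\dd t)$. This contradicts \eqref{eq:martingale}, because $F_{xx}\ne0$ and $Z^x>0$.
\end{proof}

The solution can be compared with the best linear menu. When the $H$-type's {\em (PC)\/} is slack, that menu gives the $L$-type the slope
\begin{equation*}
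\beta_{\rm lin}=\frac{\kappa_L}{\kappa_L+\rho+\alpha\delta/(1-\alpha)} .
\end{equation*}
If $D\le\underline d$ and $\delta\ne\rho$, then \eqref{eq:martingale}, \eqref{eq:slope} and \eqref{eq:foc} give $\E[1/Z^x_1]=1/\beta_{\rm lin}$. The familiar slope is thus the harmonic mean of the optimal terminal rate. As $Z^x$ is a nonconstant martingale, $\E Z^x_t>\beta_{\rm lin}$ at every date.

Strong competition leads to regime (iii). If each type can obtain her full surplus $w_i=\kappa_i\beta_i/2$ elsewhere, then $D=\frac\delta2(\beta_H+\beta_L-\beta_H\beta_L)>d_H$.

Our optimality proofs use that effort may take either sign. The failure of linearity does not. All rates constructed above are nonnegative, so the menus remain feasible, with the same profit, if only nonnegative drifts are allowed. The best profit from linear menus is also unchanged, since a negative slope can be replaced by a flat wage. That profit is attained, and by Theorem~\ref{thm:menu} it lies strictly below \eqref{eq:value} in regime (iii), and in regime (i) unless $\delta=\rho$.

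\section{A continuum of types}\label{sec:cont}

Let the type have a positive, continuously differentiable density $\pi$ on $[\kappa_0,\kappa_1]\subset(0,\infty)$, and let all types have the same reservation certainty equivalent $w$. The principal maximises $\int\E^{a^\kappa}[X_1-\xi_\kappa]\,\pi(\kappa)\,\dd\kappa$ over menus for which the integrand is measurable. Constraints (1)--(3) of Problem~\ref{problem} are imposed for all pairs of types. Put
\begin{equation*}
\beta_\kappa=\frac{\kappa}{\kappa+\rho},\qquad
\eta(\kappa)=\frac{1}{\pi(\kappa)}\int_\kappa^{\kappa_1}\pi(s)\,\dd s,\qquad
n_\kappa=\frac{\eta(\kappa)}{\kappa+\rho},\qquad K=\frac{4\rho}{27}.
\end{equation*}
We assume that, on $[\kappa_0,\kappa_1]$,
\begin{equation}\label{eq:hazard}
-\frac{\beta_\kappa^2}{(1+n_\kappa)^3}\,\frac{\dd n_\kappa}{\dd\kappa}\ \ge\ \e^{\rho^2/2}\,\bar K,
\qquad\text{where}\quad\bar K=K+\frac{\kappa_1K^2}{3}.
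\end{equation}
If the hazard rate $1/\eta$ is nondecreasing, this holds for all sufficiently small $\rho$. Indeed, $-(\kappa+\rho)\,\dd n_\kappa/\dd\kappa=-\eta'+n_\kappa$ is then bounded away from zero for $\rho\le1$, because $\eta>0$ below $\kappa_1$ and $\eta'(\kappa_1)=-1$. For the uniform law on $[1,2]$, the condition holds for all $\rho\le1/2$: the left side is $\kappa^2/((\kappa+\rho)(2+\rho)^2)>0.1$ and the right side is below $0.09$.

For each $\kappa$ we use case (A) with $\Delta=0$, so that $b=-\rho$, $p=0$ and $k=\rho$. Write $G_0$ for the corresponding functional $G$. For $\kappa<\kappa_1$, let $x_\kappa$ solve $n(x_\kappa)=n_\kappa$, and set $Z^\kappa=Z^{x_\kappa}$ and $\psi(\kappa)=G_0(Z^\kappa)=g(x_\kappa)$. For the top type, set $Z^{\kappa_1}=\beta_{\kappa_1}$ and $\psi(\kappa_1)=\beta_{\kappa_1}^2/2$.

\begin{theorem}\label{thm:cont}
Under \eqref{eq:hazard}, it is optimal to offer type $\kappa$ the bonus rate $Z^\kappa$ and the certainty equivalent $y(\kappa)=w+\int_{\kappa_0}^\kappa\psi(s)\,\dd s$. The optimal menu is unique up to a null set of types. For $\kappa<\kappa_1$, the contract is
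\begin{equation*}
\xi_\kappa=y(\kappa)+f(B_1)-F(0,x_\kappa)+\frac\kappa2\int_0^1(Z^\kappa_t)^2\,\dd t,
\qquad B_t=x_\kappa+X_t-(\kappa-\rho)\int_0^tZ^\kappa_s\,\dd s,
\end{equation*}
and it is not a function of $X_1$.
\end{theorem}

\begin{proof}
{\em An upper bound.} Take a feasible menu, with rates $\tilde Z^\kappa$ and certainty equivalents $\tilde y(\kappa)$. Rents are nonnegative for $\Delta>0$, so $\tilde y$ is nondecreasing. For a fixed bonus rate, $R/\Delta\to G_0$ as $\Delta\downarrow0$ by \eqref{eq:rent}. Hence {\em (ICC)\/} gives $\tilde y'(\kappa)\ge G_0(\tilde Z^\kappa)$ almost everywhere.

Let $J(\beta,n)$ be the minimum of $\LL+nG_0$, given by Proposition~\ref{prop:A}. For almost every $\kappa$, the profit from type $\kappa$ is at most
\begin{equation*}
\frac{\kappa\beta_\kappa}2-(\kappa+\rho)J(\beta_\kappa,n_\kappa)-\tilde y(\kappa)+\eta(\kappa)\tilde y'(\kappa).
\end{equation*}
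Since $\tilde y(\kappa)\ge w+\int_{\kappa_0}^\kappa\tilde y'$, Fubini's theorem gives $\int(\tilde y-\eta\tilde y')\pi\,\dd\kappa\ge w$. This bounds the expected profit. Equality holds exactly when $\tilde Z^\kappa=Z^\kappa$ and $\tilde y(\kappa)=y(\kappa)$ for almost every $\kappa$.

The form of $\xi_\kappa$ and its path dependence follow as in Theorem~\ref{thm:menu}. It remains to verify {\em (ICC)}. We show that, for all $\kappa$ and $\kappa'=\kappa+\Delta$,
\begin{equation}\label{eq:sandwich}
R(Z^\kappa)\ \le\ \Delta\psi(\kappa)+\tfrac12\bar K\Delta^2\ \le\ y(\kappa')-y(\kappa).
\end{equation}

\smallskip
{\em The first inequality.} For $\kappa=\kappa_1$ the rent is $\Delta\psi(\kappa_1)$, so let $\kappa<\kappa_1$ and $Z=Z^\kappa$. Here $f''+\rho f'^2=\rho f'^2(2-f'/\beta)\le\rho\beta f'$. By \eqref{eq:Fxx}, $0<F_{xx}\le\rho F_x(\beta-F_x)$. As $\beta\le1$, the function $F_x^2/2$ is Lipschitz in $x$ with constant $K$.

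Let $I=\frac12\int_0^1Z^2\,\dd t$, $\gamma=\kappa'-\rho$ and $\QQ=\PP^{\gamma Z}$. By \eqref{eq:contract} and \eqref{eq:rent}, $R=\gamma^{-1}\ln\E^{\QQ}\e^{\gamma\Delta I}$, or $R=\Delta\E^\QQ I$ if $\gamma=0$. Under $\QQ$, the index $B$ has drift $\Delta Z$.

If $\gamma>0$, let $\tilde\QQ$ have density $\e^{\gamma\Delta I-\gamma R}$ with respect to $\QQ$. This density is bounded above and away from zero. It adds some drift $\zeta$ to $B$, and its relative entropy is $\frac12\tilde\E\int_0^1\zeta^2\,\dd t$. Therefore
\begin{equation*}
R=\Delta\tilde\E I-\frac1{2\gamma}\tilde\E\int_0^1\zeta_t^2\,\dd t .
\end{equation*}
If $\gamma\le0$, put $\tilde\QQ=\QQ$ and $\zeta=0$. Jensen's inequality then gives $R\le\Delta\tilde\E I$.

In both cases $B=x_\kappa+\tilde W+\int_0^\cdot(\Delta Z+\zeta)\,\dd t$ for a $\tilde\QQ$-Brownian motion $\tilde W$. Let $I^0=\frac12\int_0^1F_x(t,x_\kappa+\tilde W_t)^2\,\dd t$. We saw in the proof of Proposition~\ref{prop:A} that, for $p=0$, the index is a Brownian motion under $M_1\cdot\PP$. Hence $\tilde\E I^0=G_0(Z)=\psi(\kappa)$. By the Lipschitz bound and $0<Z<1$,
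\begin{equation*}
|I-I^0|\le K\int_0^1(1-t)\big(|\Delta|+|\zeta_t|\big)\,\dd t .
\end{equation*}
For $\gamma>0$ we use $K|\Delta|(1-t)|\zeta|-\zeta^2/(2\gamma)\le\gamma K^2\Delta^2(1-t)^2/2$. In both cases we obtain
\begin{equation*}
R\le\Delta\psi(\kappa)+\frac{K\Delta^2}2+\frac{\gamma^+K^2\Delta^2}6 .
\end{equation*}
Since $\gamma^+\le\kappa_1$, this is the first inequality in \eqref{eq:sandwich}.

\smallskip
{\em The second inequality.} As $\psi(\kappa)\le\beta_\kappa^2/2$, we have $\psi(\kappa_1-)\le\psi(\kappa_1)$. So it suffices to prove $\psi'\ge\bar K$ on $[\kappa_0,\kappa_1)$. By \eqref{eq:gapA}, $J(\beta,n)=v(0,s)$ with $n=\e^{-\rho s}$. This function is smooth, and the envelope theorem gives $\psi(\kappa)=J_n(\beta_\kappa,n_\kappa)$.

The function $f$ depends on $(\beta,u)$ only through $\beta u$. Hence $z(t,s)/\beta$ depends on $(\beta,t)$ only through $\beta^2(1-t)$. Changing variables in \eqref{eq:v} gives $J_\beta=\beta-z(0,s)$. Since $z_s=F_{xx}/F_x>0$, it follows that $J_{n\beta}>0$.

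Next, $\A=\rho^2n^2\partial_{nn}$ in the variable $n$, so \eqref{eq:Av} gives
\begin{equation}\label{eq:Jnn}
-J_{nn}=\frac{1+n-\beta/Z_0}{\rho^2n^2}.
\end{equation}
The process $N=nM$ is a martingale with $\dd N=-\rho NZ\,\dd W$. By \eqref{eq:martingale} and Jensen's inequality, $Z_t=\beta\,\E[(1+N_1)^{-1}|\mathcal F_t]\ge\beta/(1+N_t)$. With $\phi(N)=N^2/(1+N)^5$, It\^o's formula yields
\begin{equation*}
\frac{Z_0}{\beta}-\frac1{1+n}=\rho^2\,\E\int_0^1\frac{N_t^2Z_t^2}{(1+N_t)^3}\,\dd t
\ \ge\ \rho^2\beta^2\int_0^1\E\phi(N_t)\,\dd t .
\end{equation*}
Writing $u=N/(1+N)$, we have $N^2\phi''=(2-20u+30u^2)\phi\ge-\frac43\phi$. As $Z<1$, this implies $\E\phi(N_t)\ge\phi(n)\e^{-2\rho^2t/3}$, and the last integral is at least $\phi(n)\e^{-\rho^2/3}$. Therefore
\begin{equation*}
\frac{Z_0}\beta\ge\frac{1+\varepsilon}{1+n},\qquad
\varepsilon=\frac{\rho^2\beta^2n^2\,\e^{-\rho^2/3}}{(1+n)^4}\le\frac{\rho^2}{16}.
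\end{equation*}
Inserting this into \eqref{eq:Jnn} gives
\begin{equation*}
-J_{nn}\ge\frac{\beta^2\e^{-\rho^2/3}}{(1+\varepsilon)(1+n)^3}\ge\frac{\beta^2\e^{-\rho^2/2}}{(1+n)^3}.
\end{equation*}
Finally, $\beta_\kappa$ increases in $\kappa$, so $\psi'\ge J_{nn}\,\dd n_\kappa/\dd\kappa\ge\bar K$ by \eqref{eq:hazard}.
\end{proof}

Condition \eqref{eq:hazard} was used only to verify {\em (ICC)}, and we do not claim that it is necessary. The optimal menu for a continuum of types when non-local constraints bind is not determined here, nor is the optimal menu for non-quadratic costs.

\end{document}
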